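# Gradient Gaussian Width based Lipschitz Guarantees for Deep Random Networks of Proportional Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** At He initialization, a ReLU network with input dimension $d$, width $m$ and depth $L$ has a Lipschitz constant of order $\sqrt{d\log(eL)}$, provided $m\gtrsim dL^6\log(eL)$. For widths proportional to $d$, the best known upper bound is exponential in $L$. In this paper, we show that this exponential growth does not occur, by bounding the Gaussian width of the set of gradients through the geometry of the featurizer. Our results only need $m\gtrsim d+L$. First, the dependence of the Lipschitz constant on depth is at most $\exp(C\log^4(eL))$. Second, the features of all unit inputs can be described to super-polynomial precision with $(m/L)\,\mathrm{polylog}(L)$ bits. Third, the network preserves the norms of all inputs simultaneously up to a constant factor, a property for which the condition $m\gtrsim d+L$ is optimal.

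## 1 Introduction

He initialization [12] is designed to keep signals and gradients at a constant scale. At one fixed input it succeeds once the width $m$ exceeds a constant multiple of the depth $L$ [10]. Robustness depends instead on the largest gradient over all inputs, i.e., the Lipschitz constant. For a network $f$ on $\mathbb R^d$ with $m\gtrsim d$, Geuchen, Stöger, Telaar and Voigtlaender [8] proved
$$\mathrm{Lip}(f)\lesssim C^L\sqrt{Ld\log(em/d)},$$
while their lower bound is of order $\sqrt d$. The exponential factor has been removed for very wide networks. Buchanan, Gilboa and Wright [3] obtain $\sqrt{d\log m}$ when $m\gtrsim d^4L$, up to logarithms. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [6] obtain the exact order $\sqrt{d\log(eL)}$ when $m\gtrsim dL^6\log(eL)$. Neither result covers deep networks whose width is a constant multiple of $d$. To our knowledge, it has been open whether such networks have inputs at which the gradient is exponentially large.

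We answer this question in the negative. Our Gaussian width formulation follows Banerjee, Li and Zhou [1], who measure a set of gradients by its Gaussian width, analyze it with hierarchical coverings, and relate it to the complexity of the featurizer, i.e., the output of the hidden layers. Their subject is parameter gradients and generalization, and we use their complexity measure rather than any of their theorems. For input gradients, the Gaussian width is exactly the expected Lipschitz constant. Further, the gradients of layers $t+1,\dots,2t$ depend on the input only through the features at layer $t$. Thus, the relevant dimension is that of the features, and we show that it decreases with depth.

In Section 2, we turn a covering of the featurizer into a bound on the gradients of later layers, and present the main result: for $m\gtrsim d+L$, the factor $C^L$ can be replaced by $\exp(C\log^4(eL))$. We do not determine the exact rate. For $m\asymp d$, the Lipschitz constant of the featurizer is at least $L^{1/2-o(1)}$, and whether it is polynomial remains open.

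In Section 3, we construct the coverings. The features at layer $l$ have metric entropy $(m/l)\,\mathrm{polylog}(l)$, which can be far below $d$. The key step is a coalescence argument: short blocks of layers send most inputs close to a small codebook, and no input can avoid the codebooks of many consecutive blocks.

Notation: $C,c$ are positive absolute constants whose values may change. We write $\lambda_l=\log(el)$. The norm $\|\cdot\|$ is Euclidean or spectral, $B(y,r)$ is a closed ball, and $B=B(0,1)$. $N(K,\delta)$ is the least number of balls of radius $\delta$ covering $K$, and a $\delta$-net of $K$ is always a subset of $K$. We write $\hat z=z/\|z\|$, and a statement about $\hat z$ is deemed false when $z=0$.

## 2 Gaussian Width based Lipschitz Bounds

With $\sigma(a)=\max(a,0)$ applied coordinatewise, consider the network
$$h_0(x)=x\in\mathbb R^d,\qquad h_l(x)=\sqrt{2/m}\;\sigma(W_lh_{l-1}(x))\in\mathbb R^m,\qquad f(x)=\langle v,h_L(x)\rangle .$$
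We call $h_l$ the featurizer at layer $l$, and write $h_{t\to l}$ for the composition of layers $t+1,\dots,l$. This is the zero-bias model of [6].

**Assumption 1 (Random initialization).** The entries of $W_1,\dots,W_L$ and $v$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2 (Width).** $m\ge C_0(d+L)$, for a sufficiently large absolute constant $C_0$.

**Definition 1 (Blocks and Patterns).** A *block* $F_T$ on $\mathbb R^n$, $n\le m$, is a composition of $T$ independent layers as above, the first having input dimension $n$. For a *pattern* $s\in\{0,1\}^{T\times m}$, let $D_l=\mathrm{diag}(s_l)$, let $a_{l,i}$ be row $i$ of $W_lD_{l-1}W_{l-1}\cdots D_1W_1$, and set
$$J_s=(2/m)^{T/2}D_TW_T\cdots D_1W_1,\qquad \mathcal R_s=\{x:(2s_{l,i}-1)\langle a_{l,i},x\rangle>0\ \text{ for all } l,i\}.$$
Let $S(U)=\{s:\mathcal R_s\cap U\ne\emptyset\}$. Let $\tilde J$ denote $J_s$ for a uniformly random $s$, independent of the weights.

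On the open cone $\mathcal R_s$ we have $F_T(x)=J_sx$. A fixed $x$ almost surely lies in some $\mathcal R_s$ or has $F_T(x)=0$. By Fubini's theorem, almost surely this holds for almost every $x$. Since $F_T$ is continuous and piecewise linear, whenever $U$ is $\mathbb R^n$ or a ball of positive radius,
$$F_T(U)\subset\{0\}\cup\bigcup_{s\in S(U)}J_sU,\qquad \mathrm{Lip}(F_T;U)=\max_{s\in S(U)}\|J_s\|,\tag{1}$$
where an empty maximum is zero.

**Definition 2 (Gradient Gaussian Width).** For the block $h_L$, the gradient set and its Gaussian width are
$$\Xi=\{0\}\cup\{J_su: s\in S(\mathbb R^d),\ \|u\|\le1\},\qquad w(\Xi)=\mathbb E_v\sup_{\xi\in\Xi}\langle v,\xi\rangle .$$

The radius of $\Xi$ is $\mathrm{Lip}(h_L)$. Moreover $\mathrm{Lip}(f)=\sup_{\xi\in\Xi}\langle v,\xi\rangle$, so that $w(\Xi)=\mathbb E_v\mathrm{Lip}(f)$.

### 2.1 Bounds based on Covering the Featurizer

We start by reducing sums over the patterns met by a small ball to the single matrix $\tilde J$.

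**Lemma 1.** Consider a block of length $T$ on $\mathbb R^n$.

(a) Let $\varphi\ge0$ be a measurable function of the singular values of a matrix. For $\|y\|=1$ and $0\le\rho<1$,
$$\mathbb E\sum_{s\in S(B(y,\rho))}\varphi(J_s)\le\exp\big(5m(T\rho)^{2/3}\big)\,\mathbb E\varphi(\tilde J).$$

(b) $\mathbb E|S(\mathbb R^n)|\le(eTm/n)^n$.

The matrix $\tilde J$ has a moderate norm and numerical rank about $m/T$.

**Lemma 2.** (a) For every integer $q\ge1$, $\ \mathbb E\|\tilde J\|^{2q}\le\big(e(2+m/q)\big)^q\exp(CTq^2/m)$.

(b) Let $T\le m$ and $0<\delta\le1$, and let $\nu$ be the number of singular values of $\tilde J$ exceeding $\delta/2$. Then $\mathbb P(\nu\ge j)\le(\delta/34)^j$ for all $j\ge C(m/T)\log(eT/\delta)$, and
$$\mathbb E\,N(\tilde JB\cap4B,\delta)\le\exp\Big(C\,\frac mT\,\log\frac e\delta\,\log\frac{eT}\delta\Big).$$

**Remark 1.** Lemma 1 adapts Wendel's sign symmetrization [17]. At a single input, replacing the gates by independent coins is standard [10, 2], and bounds on expected numbers of activation patterns go back to Hanin and Rolnick [11]. The volume computation behind Lemma 2(b) is classical for Gaussian products [13], and expected volume distortion in ReLU networks is studied in [9]. ∎

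Together, the lemmas control the gradients near any set of points of small cardinality.

**Proposition 1.** Let $1\le t\le m$, $H\ge(m/t)\lambda_t$ and $0<\delta\le t^{-3}/8$. Let $Y\subset\mathbb R^m$ be a fixed set of at most $e^H$ points, each of norm at least $1/4$. Let $F_1,\dots,F_t$ be the initial segments of a block on $\mathbb R^m$. With probability at least $1-e^{-H}$, for all $y\in Y$ and $T\le t$,
$$\mathrm{Lip}\big(F_T;B(y,\delta)\big)\le\exp\Big(C\big(\sqrt{HT/m}+\lambda_t\big)\Big).$$

### 2.2 Main Result: Quasi-polynomial Lipschitz Bound

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-Ce^{-cm/L}-1/m$,
$$c\sqrt{\frac{dL}{m\log(eL)}}\ \le\ \mathrm{Lip}(h_L)\ \le\ \exp\big(C\log^4(eL)\big)\tag{2}$$
and
$$\max\{w(\Xi),\ \mathrm{Lip}(f)\}\ \le\ \sqrt{d\log(em/d)}\ \exp\big(C\log^4(eL)\big).\tag{3}$$

**Remark 2.** If $m\lesssim dL^7$, the factor $\log(em/d)$ is absorbed and $\mathrm{Lip}(f)\le\sqrt d\,\exp(C\log^4(eL))$. Under Assumption 2, this covers every width below the range of [6]. Within that range, the bound of [6] is sharp and better than (3). ∎

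**Remark 3.** For $m\asymp d$, (2) places $\log\mathrm{Lip}(h_L)$ between $(\frac12-o(1))\log L$ and $C\log^4(eL)$. The lower bound comes from a single input and agrees with the spectral calculations of Pennington, Schoenholz and Ganguli [15]. The new content is the upper bound, which holds over all inputs. ∎

### 2.3 Proof sketch of Main Result

Proposition 1 indicates that $T$ layers acting on a set of entropy $H$ expand by at most about $\exp(C\sqrt{HT/m})$. A net of the input sphere has $H\asymp d\log L$. For $m\asymp d$, this only suggests $\exp(C\sqrt{L\log L})$. We therefore cover the features afresh at each dyadic depth. The proof has three parts:

- Theorem 2 in Section 3 gives a very fine net of the features at layer $t$, with entropy $H\lesssim(m/t)\lambda_t^6$. It also keeps the features away from the origin.
- By Proposition 1, layers $t+1,\dots,2t$ then expand by at most $\exp(C\lambda_t^3)$ near every feature. Multiplying over $O(\log L)$ dyadic ranges bounds the radius of $\Xi$.
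- The set $\Xi$ is a union of $|S(\mathbb R^d)|$ ellipsoids of dimension at most $d$. Its Gaussian width is therefore controlled by its radius and Lemma 1(b).

The details are in Appendix A.

## 3 Covering the Featurizer of a Deep Network

In this section, we study the feature sets $K_l=\{h_l(x):\|x\|=1\}$.

**Theorem 2.** There is an absolute constant $A$ such that, under Assumptions 1 and 2, with probability at least $1-Ce^{-cm/L}$, the following hold for all $1\le l\le L$:

(i) $\frac14\|x\|\le\|h_l(x)\|\le4\|x\|$ for all $x\in\mathbb R^d$.

(ii) $K_l$ has a $\delta_l$-net of at most $e^{H_l}$ points, where
$$\delta_l=\exp(-\lambda_l^3),\qquad H_l=A\,\frac ml\,\lambda_l^6 .$$

**Remark 4.** For (i), Assumption 2 is optimal up to the constant. If $m<d$, the first layer has a kernel. If $L/m$ is large, norm preservation already fails at a fixed input [10]. ∎

**Remark 5.** Part (ii) bounds how much the features retain about the input at precision $\delta_l$, even for inputs chosen after seeing the weights. It complements work on recovering inputs from the deep features of sufficiently wide networks [18]. ∎

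### 3.1 Codebooks for Short Blocks

The following lemmas concern blocks on $\mathbb R^m$ and fixed inputs. The first is standard. The second is a finite-width form of the familiar contraction of angles [4, 2].

**Lemma 3.** For a fixed unit vector $x$, with probability at least $1-Ce^{-cm/T}$, we have $\|F_l(x)\|\in[1/2,2]$ for all $l\le T$. This also holds for blocks on $\mathbb R^n$.

**Lemma 4.** For each $r\in(0,1]$ there is an integer $T(r)\le C/r$ with the following property. For fixed $x,y\ne0$, with probability at least $1-Ce^{-cmr}$,
$$\big\|\widehat{F_{T(r)}(x)}-\widehat{F_{T(r)}(y)}\big\|\le r .$$

In $O(\tau)$ layers, contraction only reaches distances of order $1/\tau$. Below that scale, a block of length $\tau$ is nearly linear and has low numerical rank. Hence a few extra bits suffice to halve the distance.

**Lemma 5.** There is $c_1\in(0,1]$ such that the following holds for integers $1\le\tau\le m$, radii $0<r\le c_1/\tau$ and unit vectors $y$. There is a finite set $\Gamma(y,r)$ of unit vectors, determined by $y$, $r$ and the weights of $F_\tau$, with
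$$\mathbb E|\Gamma(y,r)|\le\exp\big(C(m/\tau)\lambda_\tau\big).$$
For each fixed unit $x\in B(y,r)$, with probability at least $1-Ce^{-cm/\tau}$, the vector $\widehat{F_\tau(x)}$ is within $r/2$ of $\Gamma(y,r)$.

Iterating Lemma 5 gives a hierarchical covering, whose last level we call a codebook.

**Lemma 6.** For integers $1\le\tau\le m$ and $I\ge1$, there are an integer $T_0\le C\tau I$ and a finite set $\Gamma$ of unit vectors, determined by the weights of $F_{T_0}$, with
$$\mathbb E|\Gamma|\le\exp\big(C(m/\tau)I\lambda_\tau\big).$$
For each fixed $x\ne0$, with probability at least $1-CIe^{-cm/\tau}$, the vector $\widehat{F_{T_0}(x)}$ is within $2^{-I}$ of $\Gamma$.

### 3.2 Proof sketch of the Covering Bound

The failure probability in Lemma 6 is too large for a union bound over a net of the features. We get around this by induction on $l$:

- Take the net at layer $l/4$ and run polylogarithmically many codebook blocks in succession. Their failure probabilities multiply, while their sizes only add. So every net point is captured by some codebook.
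- Restart from small balls around the codewords, which discards the entropy of the old net. By Lemmas 1 and 2, the remaining layers map these balls into few thin ellipsoids. Covering the ellipsoids gives the net at layer $l$, as in dimension bounds for attractors [7].
- The nets and Lemma 4 show that layer $l$ rescales all features by the same factor, up to a summable error. This gives (i), which lets us pass between features and their directions.

The proofs are in Appendix B.

## 4 Conclusions

We have shown that He-initialized ReLU networks with $m\gtrsim d+L$ have no exponentially large gradients: the dependence of their Lipschitz constant on depth is at most quasi-polynomial. The reason is geometric. The features lose entropy at nearly the rate needed to offset the large deviations of long matrix products. Our constants are large, and the results concern orders of growth. We leave open a polynomial bound, networks with biases, and widths between $d$ and $C_0d$.

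## A Lipschitz Bounds: Proofs for Section 2

Both appendices use Gaussian concentration and the following standard facts [16].

- *Bernstein's inequality.* Let $Y$ be an average of $m$ i.i.d. variables with $\psi_1$-norm at most $\kappa$. Then $\mathbb Ee^{q(Y-\mathbb EY)}\le e^{C\kappa^2q^2/m}$ for $|q|\le cm/\kappa$, and $\mathbb P(|Y-\mathbb EY|>\kappa a)\le2e^{-cma^2}$ for $0\le a\le1$.
- A standard Gaussian $m\times n$ matrix, $n\le m$, has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. The corresponding layer is then $5$-Lipschitz.
- A subset of an $n$-dimensional ball of radius $r$ has a $\delta$-net of size at most $(1+2r/\delta)^n$.

We also use the elementary inequality $\|\hat a-\hat b\|\le2\|a-b\|/\|a\|$.

### A.1 Patterns and singular values

**Proof of Lemma 1.** Fix $s$ and a convex set $U$. Let $E_1,\dots,E_T$ be diagonal sign matrices and let $O$ be orthogonal. The substitution
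$$W_1\mapsto E_1W_1O,\qquad W_l\mapsto E_lW_lE_{l-1}\quad(l\ge2)$$
preserves the law of the weights. Diagonal matrices commute, so it sends $J_s$ to $E_TJ_sO$ and $\langle a_{l,i},x\rangle$ to $(E_l)_{ii}\langle a_{l,i},Ox\rangle$. Averaging over uniform signs and Haar-distributed $O$ gives
$$\mathbb E\big[\varphi(J_s)\mathbf 1\{s\in S(U)\}\big]=2^{-Tm}\,\mathbb E\big[\varphi(J_s)\,\mathbb E_OM_s(OU)\big].\tag{4}$$
Here $M_s(U)$ is the number of sign vectors in $\{\pm1\}^{Tm}$ attained on $U$ by the linear forms $a_{l,i}$.

Pajor's lemma [14] states that a family of $M$ sign vectors shatters at least $M$ sets of coordinates. Suppose that a set of $j\ge1$ forms is shattered on $U$. The image of $U$ under these forms is convex and meets every open orthant of $\mathbb R^j$. No nonzero linear functional is nonnegative on such a set, so it contains $0$ in its interior. Hence the forms are linearly independent, and their common kernel meets $U$.

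In particular, $M_s\le\sum_{j\le n}\binom{Tm}j\le(eTm/n)^n$. Summing (4) over $s$ with $\varphi=1$ proves (b).

For (a), the kernel of $j$ independent forms meets $B(Oy,\rho)$ exactly when the projection of $Oy$ on their span has norm at most $\rho$. By [5, Lemma 2.2], the squared norm of this projection is at most $\beta j/n$ with probability at most $(e\beta)^{j/2}$. With $a=m(T\rho)^{2/3}$, we get
$$\mathbb E_OM_s\big(B(Oy,\rho)\big)\le1+\sum_{j\ge1}\Big(\frac{eTm}j\Big)^j\Big(\frac{e\rho^2m}j\Big)^{j/2}=1+\sum_{j\ge1}\Big(\frac{ea}j\Big)^{3j/2}\le\Big(\sum_{j\ge0}\frac{(ea)^j}{j!}\Big)^{3/2}\le e^{5a}.$$
Summing (4) over $s$ proves (a). ∎

**Proof of Lemma 2.** Deleting columns decreases the singular values, so we may take $n=m$.

(a) For a fixed unit vector $\xi$, $\|\tilde J\xi\|^2$ is a product of $T$ independent copies of
$$X=\frac2m\sum_{i=1}^mb_ig_i^2,\tag{5}$$
where the $b_i$ are fair coins in $\{0,1\}$, the $g_i$ are standard Gaussians, and all are independent. For $q\le cm$, we have $\mathbb EX^q\le\mathbb Ee^{q(X-1)}\le e^{Cq^2/m}$. For $q>cm$, the same bound follows from $\mathbb EX^q\le2^q\prod_{i<q}(1+2i/m)$.

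Now let $\xi$ be uniform on the sphere and independent of $\tilde J$. Projecting on the top right singular vector gives $\mathbb E\|\tilde J\xi\|^{2q}\ge\mathbb E\|\tilde J\|^{2q}\,\mathbb E\xi_1^{2q}$. The claim follows from
$$\mathbb E\xi_1^{2q}=\prod_{i=0}^{q-1}\frac{2i+1}{m+2i}\ge\Big(\frac q{e(m+2q)}\Big)^q .$$

(b) By rotation invariance, each layer multiplies the squared volume spanned by $j$ vectors by an independent copy of $(2/m)^j\det(G^\top DG)$. Here $G$ is an $m\times j$ standard Gaussian matrix and $D$ is a diagonal matrix of fair coins. By Cauchy–Binet, this factor has mean
$$(2/m)^j\binom mj2^{-j}j!\le e^{-j(j-1)/(2m)}.$$
The product of the $j$ largest squared singular values of $\tilde J$ is at most the sum of the $j\times j$ principal minors of $\tilde J^\top\tilde J$. Put $k=m/T\ge1$, and note that $\binom mj\le T^j(1+1/T)^m\le T^je^k$. Markov's inequality gives
$$\mathbb P(\nu\ge j)\le(4T/\delta^2)^j\,e^k\,e^{-j(j-1)/(2k)}.$$
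This is at most $(\delta/34)^j$ for $j\ge j_0:=Ck\log(eT/\delta)$.

Every point of $\tilde JB\cap4B$ is within $\delta/2$ of the ball of radius $4$ in the span of the top $\nu$ left singular vectors. Hence $N(\tilde JB\cap4B,\delta)\le(17/\delta)^\nu$. The mean of this bound is at most $(17/\delta)^{j_0}+\sum_{j>j_0}2^{-j}$, as required. ∎

**Proof of Proposition 1.** Fix $T\le t$ and let $q=\lceil\sqrt{Hm/T}\rceil$. The sets $\mathcal R_s$ are cones, so Lemma 1 applies to $B(y,\delta)$ with $\rho=\delta/\|y\|\le t^{-3}/2$. For this radius, $5m(T\rho)^{2/3}\le5H$.

By Lemma 2(a) and Markov's inequality, except with probability $e^{-2H}$,
$$\sum_{y\in Y}\ \sum_{s\in S(B(y,\delta))}\|J_s\|^{2q}\le e^{8H}\big(e(2+m/q)\big)^qe^{CTq^2/m}.$$
We have $H/q\le\sqrt{HT/m}$, $\ Tq/m\le\sqrt{HT/m}+1$ and $m/q\le t$. Taking $2q$-th roots and using (1) gives the bound for this $T$. Since $t\le e^H$, a union bound over $T$ finishes the proof. ∎

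### A.2 Proof of Theorem 1

We use Theorem 2 and Lemma 3, whose proofs do not rely on this subsection.

*Upper bound in (2).* Fix an integer constant $t_0$ such that $2\delta_t\le t^{-3}/8$ for all $t\ge t_0$. The first $\min(t_0,L)$ layers form a $5^{t_0}$-Lipschitz map, except with probability $t_0e^{-m/2}$.

For each $t=2^jt_0<L$, condition on $W_1,\dots,W_t$. If the conclusions of Theorem 2 hold at layer $t$, apply Proposition 1 to the net of $K_t$, with $H=H_t$ and $\delta=2\delta_t$. Except with probability $e^{-H_t}$, the map $h_{t\to\min(2t,L)}$ is then $\exp(C\lambda_t^3)$-Lipschitz in a neighborhood of each point of $K_t$. These failure probabilities sum to at most $Ce^{-cm/L}$, by (7) below.

By composition, $h_L$ is $\exp(C\lambda_L^4)$-Lipschitz near every unit vector. By homogeneity the same holds near every nonzero vector, and hence globally.

*Proof of (3).* Let $P=(eLm/d)^d\ge eLm$. By Lemma 1(b), $|S(\mathbb R^d)|\le P^2$ except with probability $1/P$. Each function $v\mapsto\|J_s^\top v\|$, $s\in S(\mathbb R^d)$, is $\mathrm{Lip}(h_L)$-Lipschitz and has mean at most $\sqrt d\,\mathrm{Lip}(h_L)$. Gaussian concentration gives
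$$w(\Xi)\le\mathrm{Lip}(h_L)\big(\sqrt d+2\sqrt{\log P}\big).$$
It also gives $\mathrm{Lip}(f)\le w(\Xi)+\mathrm{Lip}(h_L)\sqrt{2\log P}$, except with probability $1/P$. Since $\log P\le d\lambda_L\log(em/d)$ and $2/P\le1/m$, (3) follows.

*Lower bound in (2).* Consider $\tilde J$ with $n=d$ and $T=L$. By (5), the norm of each column has the law of $\|h_L(x_0)\|$ for a fixed unit vector $x_0$. By Lemma 3 and Markov's inequality, at least half the columns have norm at least $1/2$, except with probability $Ce^{-cm/L}$. Then $\|\tilde J\|_F^2\ge d/8$.

Singular values at most $1/4$ contribute at most $d/16$ to this sum. By Lemma 2(b), there are at most $C(m/L)\lambda_L$ others, except with probability $e^{-m/L}$. Hence $\|\tilde J\|^2\ge cdL/(m\lambda_L)$.

Apply Lemma 1(a) with $y=x_0$, $\rho=0$, and $\varphi$ the indicator that this last inequality fails. By Lemma 3, $h_L(x_0)\ne0$ except with probability $Ce^{-cm/L}$. So, with the required probability, $x_0$ lies in an open region $\mathcal R_s$ whose matrix $J_s$ obeys the same lower bound. ∎

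## B Covering the Featurizer: Proofs for Section 3

### B.1 Fixed inputs

For inputs $x,y$, write $x_l=F_l(x)$ and $y_l=F_l(y)$. Undefined ratios in this subsection are set to $1$.

**Lemma 7.** Let $Y_1,\dots,Y_T\ge0$ be an adapted sequence. Suppose that, given the past, $Y_l$ is an average of $m$ i.i.d. variables with mean $\mu_l$ and $\psi_1$-norm at most an absolute constant. With probability at least $1-2e^{-cm/T}$,
$$\Big|\sum_{l\le b}(Y_l-\mu_l)\Big|\le\frac1{10}\qquad\text{for all }b\le T.$$
On this event, for all $0\le a\le b\le T$,
$$\prod_{a<l\le b}Y_l\le\exp\Big(\frac15+\sum_{a<l\le b}(\mu_l-1)\Big).\tag{6}$$

**Proof.** By Bernstein's inequality, $\exp\big(\pm q\sum_{l\le b}(Y_l-\mu_l)-Cq^2b/m\big)$ is a supermartingale for $0\le q\le cm$. Apply the maximal inequality with $q$ a small multiple of $m/T$. Then (6) follows from $Y\le e^{Y-1}$. ∎

**Proof of Lemma 3.** Let $X_l=\|x_l\|^2/\|x_{l-1}\|^2$. Given the past, and provided $x_{l-1}\neq0$, it has the law (5), with mean $1$. On the event of Lemma 7 we have $|X_l-1|\le1/5$, and therefore
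$$(X_l-1)-(X_l-1)^2\le\log X_l\le X_l-1 .$$
Put $Z_l=(X_l-1)^2\mathbf 1\{|X_l-1|\le1/5\}$. Bernstein's inequality gives $\mathbb E[e^{cmZ_l}\mid\text{past}]\le2$, so $\mathbb P(\sum_lZ_l>1)\le2^Te^{-cm}$. This is at most $e^{-cm/2}$ if $T/m$ is below a small constant. For larger $T$, the lemma is trivial after increasing $C$.

On the two good events, $\log\|x_l\|^2\in[-1.1,\,0.1]$ for all $l\le T$, which proves the claim. ∎

**Proof of Lemma 4.** We first show how to halve a distance. Let $x,y$ be unit vectors with $\|x-y\|\le r'\le2$, and let $T=\lceil C'/r'\rceil$ for a large constant $C'$. Put
$$\Delta_l=\|\hat x_l-\hat y_l\|,\qquad Q_l=\|x_l\|\|y_l\|\Delta_l^2=2\big(\|x_l\|\|y_l\|-\langle x_l,y_l\rangle\big).$$
Let $F$ denote layer $l$. Homogeneity and $2ab\le a^2+b^2$ give
$$Q_l\le Q_{l-1}Y_l,\qquad Y_l=\|F(\hat x_{l-1})-F(\hat y_{l-1})\|^2/\Delta_{l-1}^2 .$$
For unit vectors $a,b$ at angle $\theta$, the arc-cosine formula [4] reads
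$$\mathbb E\langle F(a),F(b)\rangle=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$
Since $\sin\theta-\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$, the conditional mean of $Y_l$ satisfies $\mu_l\le1-c\Delta_{l-1}$. Lemma 7 applies because $\sigma$ is $1$-Lipschitz.

Work on the event of Lemma 7 and on the events of Lemma 3 for $x$ and $y$. There $Q_l/4\le\Delta_l^2\le4Q_l$, and there are two cases:

- If $\Delta_l\ge r'/10$ for all $l<T$, then (6) gives $Q_T\le r'^2e^{1/5-cC'/10}\le r'^2/16$.
- Otherwise $Q_l\le r'^2/25$ for some $l$, and (6) gives $Q_T\le e^{1/5}r'^2/25\le r'^2/16$.

Thus $\Delta_T\le r'/2$, except with probability $Ce^{-cmr'}$.

Apply this successively for each $r'\in\{2,1,\frac12,\dots\}$ exceeding $r$, normalizing the vectors in between. The lengths sum to at most $C/r$. If $mr\ge1$, the failure probabilities sum to at most $Ce^{-cmr}$. If $mr<1$, the claim is trivial. ∎

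**Proof of Lemma 5.** Let $J_l$ be the matrix of the first $l$ layers with the gates frozen at $y$, i.e., with $D_j=\mathrm{diag}(\mathbf 1\{W_jy_{j-1}>0\})$. Then $J_ly=y_l$. Take a smallest cover of $J_\tau B\cap4B$ by balls of radius $1/16$. Let $\Gamma(y,r)$ consist of the directions of the nonzero vectors $y_\tau+rp$, where $p$ ranges over the centers.

Almost surely, either $J_\tau=0$ or $J_\tau=J_s$ with $s\in S(\{y\})$. So Lemma 1(a) with $\rho=0$ and Lemma 2(b) give the bound on $\mathbb E|\Gamma(y,r)|$.

Now fix $x$, and put
$$u_l=x_l-y_l,\qquad e_l=x_l-J_lx,\qquad V_l=\|e_l\|^2+\|u_l\|^2/512 .$$
Let $w$ be a row of $W_{l+1}$, and put $b=\mathbf 1\{\langle w,y_l\rangle>0\}$ and $b'=\mathbf 1\{\langle w,x_l\rangle>0\}$. The corresponding coordinate of $\sqrt{m/2}\,e_{l+1}$ is
$$b\langle w,e_l\rangle+(b'-b)\langle w,x_l\rangle .$$
If $b\ne b'$, then $|\langle w,x_l\rangle|\le|\langle w,u_l\rangle|$. The square of this coordinate is therefore at most
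$$b\langle w,e_l\rangle^2+2\cdot\mathbf 1\{b\ne b'\}\big(\langle w,e_l\rangle^2+\langle w,u_l\rangle^2\big).$$
By the symmetry $w\mapsto-w$, the first term has mean at most $\|e_l\|^2/2$.

Let $\theta_l$ be the angle between $x_l$ and $y_l$. The event $\{b\ne b'\}$ has probability $\theta_l/\pi$. It depends only on the direction of the projection of $w$ on a plane containing $x_l$ and $y_l$. This direction is independent of the length of the projection and of the orthogonal component. Hence, for every vector $a$,
$$\mathbb E\big[\mathbf 1\{b\ne b'\}\langle w,a\rangle^2\big]\le(2\theta_l/\pi)\|a\|^2 .$$
If $x_l$ or $y_l$ vanishes, this holds with $\theta_l=\pi$.

Further, the inequality $(\sigma(\alpha)-\sigma(\beta))^2+(\sigma(-\alpha)-\sigma(-\beta))^2\le(\alpha-\beta)^2$ and symmetry show that $\mathbb E[\|u_{l+1}\|^2\mid\text{past}]\le\|u_l\|^2$. Altogether,
$$\mathbb E[V_{l+1}\mid\text{past}]\le(1+C\theta_l)V_l .$$

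The coordinate bounds above show that both $\|u_{l+1}\|^2/\|u_l\|^2$ and $V_{l+1}/V_l$ satisfy the hypothesis of Lemma 7. Work on these two events and on the event of Lemma 3 for $x$. Then $\|u_l\|\le2r$ and $\|x_l\|\ge1/2$, so $\theta_l\le4\pi r$ for all $l\le\tau$. Since $e_0=0$, (6) gives
$$V_\tau\le\frac{r^2}{512}\,e^{1/5+C\tau r}\le\frac{r^2}{256},$$
provided $c_1$ is small enough.

Thus $\|e_\tau\|\le r/16$, and $J_\tau(x-y)=u_\tau-e_\tau$ lies in $r(J_\tau B\cap4B)$. It follows that $x_\tau=y_\tau+J_\tau(x-y)+e_\tau$ is within $r/8$ of some $y_\tau+rp$. Since $\|x_\tau\|\ge1/2$, that vector is nonzero, and the two directions are within $r/2$. ∎

**Proof of Lemma 6.** Let $r_i=2^{-i}c_1/\tau$. Use a block of length $T(r_0)$, followed by $I$ blocks of length $\tau$. Let $\Gamma_0$ consist of the direction of the image of a fixed unit vector under the first block, or be empty if that image is zero. Using the next block each time, define
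$$\Gamma_{i+1}=\bigcup_{y\in\Gamma_i}\Gamma(y,r_i),\qquad\Gamma=\Gamma_I .$$
The size bound follows from Lemma 5 and the independence of the blocks.

By Lemma 4, the direction of the image of $x$ after the first block is within $r_0$ of $\Gamma_0$, except with probability $Ce^{-cm/\tau}$. Suppose that at stage $i$ it is within $r_i$ of some $y\in\Gamma_i$. This $y$ can be chosen from the past. By Lemma 5, the next direction is within $r_{i+1}$ of $\Gamma_{i+1}$, except with conditional probability $Ce^{-cm/\tau}$. Summing over the stages proves the lemma. ∎

### B.2 Proof of Theorem 2

We choose $A\ge2$ first, then a large integer $l_0$, and finally $C_0$. Put $b_l=(m/l)\lambda_l^6$, so that $H_l=Ab_l$. Both factors of $b_l$ are at least $1$, so $b_l\ge(m/L+\lambda_l^6)/2$ and
$$\sum_{l\le L}e^{-b_l}\le Ce^{-m/(2L)}.\tag{7}$$

Fix a unit vector $x_0\in\mathbb R^d$. Let $g_l(x)=\|h_l(x)\|^2/\|h_{l-1}(x)\|^2$ and $\eta_l=l^{-1.1}/400$, so that $\sum_l\eta_l<1/32$. Define the events:

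- $\mathcal G$: $\|h_l(x_0)\|\in[1/2,2]$ for all $l\le L$.
- $\mathcal N_l$: statement (i) holds at all layers up to $l$.
- $\mathcal C_l$: statement (ii) holds at layer $l$.
- $\mathcal D_l$: for all unit $x$, $g_l(x)$ is defined and $|g_l(x)-g_l(x_0)|\le\eta_l$.

By Lemma 3, $\mathcal G$ fails with probability at most $Ce^{-cm/L}$. On $\mathcal G$ we have $g_j(x_0)\ge1/16$. So on $\mathcal G\cap\mathcal D_1\cap\dots\cap\mathcal D_l$, for every unit $x$,
$$\frac12\le\prod_{j\le l}(1-16\eta_j)\le\frac{\|h_l(x)\|^2}{\|h_l(x_0)\|^2}\le\prod_{j\le l}(1+16\eta_j)\le2 .$$
Consequently,
$$\mathcal G\cap\mathcal D_1\cap\dots\cap\mathcal D_l\subset\mathcal N_l .\tag{8}$$

**Step 1: layers $l\le\min(l_0,L)$.** Except with probability $l_0e^{-m/2}$, each of these layers is $5$-Lipschitz. Then $K_l$ has a $\delta_l$-net of size $(1+2\cdot5^l/\delta_l)^d$. This gives $\mathcal C_l$ when $C_0$ is large.

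For fixed $x$, Bernstein's inequality gives $|g_l(x)-1|\le\eta_{l_0}/4$ at all these layers, except with probability $2l_0e^{-c'm}$, where $c'$ depends only on $l_0$. Take a $\gamma$-net of the unit sphere, with $\gamma$ depending only on $l_0$. Its size is at most $(3/\gamma)^d\le e^{c'm/2}$ when $C_0$ is large, so a union bound applies. For $\gamma$ small enough, the Lipschitz bounds extend the estimate to $|g_l(x)-1|\le\eta_{l_0}/2$ on the whole sphere. Thus all these $\mathcal C_l$ and $\mathcal D_l$ hold, except with probability $Ce^{-cm}$.

From now on $l_0<l\le L$ and $\lambda=\lambda_l$. Inequalities between functions of $l$ are asserted for $l_0$ large enough in terms of $A$.

**Step 2: features follow their net points.** Let $l/5\le t<l$. Condition on $W_1,\dots,W_t$, and suppose that $\mathcal N_t\cap\mathcal C_t$ holds, with net $Y_t\subset K_t$. Note that $b_l\le H_t\le5Ab_l$.

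By Proposition 1, except with probability $e^{-b_l}$, the following holds for all $y\in Y_t$, $z\in B(y,\delta_t)$ and $T\le\min(l/\lambda^{1/3},\,L-t)$:
$$\|h_{t\to t+T}(z)-h_{t\to t+T}(y)\|\le\exp\Big(-(\lambda-2)^3+C\sqrt A\,\lambda^{17/6}+C\lambda\Big)\le l^{-5}.\tag{9}$$

**Step 3: the norm multipliers.** Let $r=l^{-3/4}$ and $t=l-1-T(r)\ge l/2$. We claim that
$$\mathbb P\big((\mathcal N_{l-1}\cap\mathcal C_t)\setminus\mathcal D_l\big)\le Ce^{-b_l}.\tag{10}$$

Condition as in Step 2. For each $y\in Y_t$, Lemma 4 shows that the directions $a$ of $h_{t\to l-1}(y)$ and $a_0$ of $h_{l-1}(x_0)$ are within $r$, except with probability $C\exp(-cml^{-3/4})$.

Let $F$ denote layer $l$. Given such $a$ and $a_0$, the difference $\|F(a)\|^2-\|F(a_0)\|^2$ is an average of $m$ centered i.i.d. variables. Each is bounded in absolute value by
$$2|\langle w,a-a_0\rangle|\big(|\langle w,a\rangle|+|\langle w,a_0\rangle|\big),$$
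and so has $\psi_1$-norm at most $Cr$. Hence the difference is at most $rl^{-0.45}=l^{-1.2}$ in absolute value, except with probability $2\exp(-cml^{-0.9})$.

Since $H_t+b_l\le(5A+1)m\lambda^6/l\le cml^{-0.9}$, these estimates hold for all $y\in Y_t$, except with probability $Ce^{-b_l}$.

On $\mathcal N_{l-1}$, (9) shows that the direction of every point of $K_{l-1}$ is within $8l^{-5}$ of one of the vectors $a$. Also, $F$ is $5$-Lipschitz except with probability $e^{-m/2}\le e^{-b_l}$. Therefore, for all unit $x$,
$$|g_l(x)-g_l(x_0)|\le l^{-1.2}+400\,l^{-5}\le\eta_l .$$
This proves (10).

**Step 4: the new net.** Let $t=\lfloor l/4\rfloor$. We claim that
$$\mathbb P\big((\mathcal N_l\cap\mathcal C_t)\setminus\mathcal C_l\big)\le Ce^{-b_l}.\tag{11}$$

Condition as in Step 2, and set
$$\tau=\lceil l/\lambda^4\rceil,\qquad I=\lceil5\log_2l\rceil,\qquad R=\lceil\lambda^{5/2}\rceil .$$
Then $\frac12(m/l)\lambda^4\le m/\tau\le(m/l)\lambda^4$. With $T_0$ from Lemma 6, let $t_i=t+iT_0$ for $0\le i\le R$. We have
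$$RT_0\le Cl/\sqrt\lambda\le l/\lambda^{1/3},$$
so (9) covers all these layers, and $t_R\le l/2$. For $1\le i\le R$, let $\Gamma^{(i)}$ be the codebook of the block $h_{t_{i-1}\to t_i}$.

*Every net point is captured.* Say that $y\in Y_t$ is captured in round $i$ if the direction of $h_{t\to t_i}(y)$ is within $l^{-5}$ of $\Gamma^{(i)}$. Apply Lemma 6 conditionally in each round. The probability that $y$ has nonzero images throughout and is never captured is at most
$$\big(CIe^{-cm/\tau}\big)^R\le\exp\big(-c'\sqrt\lambda\,b_l\big),$$
where we used $m/\tau\ge\lambda^4/2$ to absorb the factor $CI$. Since $|Y_t|\le e^{5Ab_l}$, a union bound applies. So on $\mathcal N_l$ every $y\in Y_t$ is captured, outside an event of probability $e^{-b_l}$.

*The features lie in few ellipsoids.* Let $z\in K_t$, and let $y\in Y_t$ be within $\delta_t$ of $z$. Suppose that $y$ is captured in round $i$ by $p\in\Gamma^{(i)}$. On $\mathcal N_l$, the number $\alpha=\|h_{t\to t_i}(y)\|$ lies in $[1/4,4]$. By (9),
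$$\big\|\alpha^{-1}h_{t\to t_i}(z)-p\big\|\le5l^{-5}\le l^{-3}.$$
Let $S_{i,p}$ be the set of patterns of the block $h_{t_i\to l}$ met by $B(p,l^{-3})$. By (1) and homogeneity, $h_{t\to l}(z)$ is either zero or lies in $8J_sB$ for some $s\in S_{i,p}$. Moreover $K_l\subset4B$ on $\mathcal N_l$. Hence $K_l$ is covered by $Z$ balls of radius $\delta_l/2$, where
$$Z=1+\sum_{i=1}^R\ \sum_{p\in\Gamma^{(i)}}\ \sum_{s\in S_{i,p}}N\big(J_sB\cap4B,\ \delta_l/16\big).$$
In particular, $K_l$ has a $\delta_l$-net of at most $Z$ points.

*Counting.* The variable $Z$ is defined without reference to $Y_t$ or to any of the good events. The codebook $\Gamma^{(i)}$ is independent of $h_{t_i\to l}$, whose length lies in $[l/2,l]$. Lemmas 6, 1(a) and 2(b) therefore give
$$\mathbb EZ\le1+R\,\exp\Big(C\frac m\tau\lambda^2\Big)\exp\big(5ml^{-4/3}\big)\exp\Big(C\frac ml\lambda^6\Big)\le e^{C_1b_l}.$$
The absolute constant $C_1$ does not depend on $A$, because the old net does not appear in $Z$. We take $A=\max(2,C_1+1)$. Markov's inequality gives $\mathbb P(Z>e^{H_l})\le e^{-b_l}$, which proves (11).

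**Step 5: induction.** Exclude the failure of $\mathcal G$, the failure event of Step 1, and the events in (10) and (11) for all $l_0<l\le L$. By (7), their total probability is at most $Ce^{-cm/L}$.

On the remaining event, Step 1 and (8) give $\mathcal D_l$, $\mathcal N_l$ and $\mathcal C_l$ for $l\le\min(l_0,L)$. For each larger $l$ in turn, (10) gives $\mathcal D_l$, then (8) gives $\mathcal N_l$, and then (11) gives $\mathcal C_l$. Thus (i) and (ii) hold at every layer. ∎
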